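\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Stability of Non-Linear Filters Under a Contractivity Condition:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

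\begin{abstract}
This article gives a short proof of the stability theorem of Karvonen, Bonnabel,
Moulines, and S\"arkk\"a, with one necessary correction. The theorem concerns
Kalman-type filters for systems with Lipschitz dynamics and linear measurements, and it
assumes bounded covariance matrices and a contractive error drift. Its mean square bound
and its concentration inequality are both read off from one supermartingale. The mean
square bound is recovered as stated. The concentration inequality at level
$\e^{-\delta}$ is proved for every $\delta>0$ with the factor
$\min\{\e^\delta,2\delta+\log4\}$. This improves the original factor
$\e(\sqrt{2\delta}+\delta)$ when $\delta\ge0.056$, which includes every confidence
level of at least $5.5\%$. We show that the original assertion is false for
$\delta\le0.05$. The same argument gives a corrected form of the discrete-time theorem.
\end{abstract}

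\section{Introduction}

Extended, unscented, and other non-linear Kalman filters estimate the state of a
stochastic system from noisy measurements. The covariance matrices they report are only
approximations, so guarantees on the actual error have to be proved separately.
Karvonen, Bonnabel, Moulines, and S\"arkk\"a~\cite[Theorem~3.1]{KBMS} gave two such
guarantees for a large class of filters with bounded covariance matrices and a
contractive error drift. One is a time-uniform mean square bound. The other says that,
with probability at least $1-\e^{-\delta}$, the squared error stays below a bound of the
same form multiplied by
\begin{equation*}
  \beta(\delta)=\e\big(\sqrt{2\delta}+\delta\big).
\end{equation*}

This article derives both guarantees, under the same hypotheses, from one application of
It\^o's formula. The multiplier we obtain is
\begin{equation*}
  \beta_*(\delta)=\min\{\e^{\delta},\,2\delta+\log4\}.
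\end{equation*}
We have two objectives:
\begin{itemize}
\item[(i)] The proof should be \emph{short} and \emph{self-contained}. Besides It\^o's
formula it uses only Fatou's lemma and Markov's inequality.
\item[(ii)] It should \emph{lose nothing in the constants}. The mean square bound is
unchanged, and $\beta_*(\delta)<\beta(\delta)$ for $\delta\ge0.056$.
\end{itemize}
In~\cite{KBMS} the multiplier $\beta(\delta)$ is asserted for all $\delta>0$. We do not
prove that literal statement, because it is false for $\delta\le0.05$.

\subsection{Previous Work and Technical Aspects}

The only earlier argument for the theorem that we know of is the one in~\cite{KBMS}.
Three lines of work are relevant here.

\paragraph{Bounds on all moments.}
Following Del Moral, Kurtzmann, and Tugaut~\cite{DKT}, the argument in~\cite{KBMS}
applies It\^o's formula to every even power of the error norm. It needs an induction for
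finiteness of the moments, H\"older's inequality, a non-linear Gr\"onwall inequality, and
chi-squared moment estimates. Stirling's bound and Bernstein's inequality then turn the
moments into a tail bound. The error for small $\delta$ enters at this last step, where
the centering in Bernstein's inequality is omitted.

\paragraph{Averaged moment generating functions.}
Altschuler and Talwar~\cite{AT} studied the Langevin algorithm by averaging the moment
generating function over a sphere. Jafarpour, Liu, and Chen~\cite{JLC} and Liu et
al.~\cite{LMYC} applied this function to contracting diffusions, thereby avoiding
individual moments. Their results do not contain the filtering theorem. They allow no
additive defect in the contraction inequality, and they measure the noise by its
spectral norm and the dimension rather than by its trace. The method also needs a
separate, dimension-dependent lemma to pass from the spherical average to the norm.

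\paragraph{The hyperbolic cosine.}
Our test function $\cosh\norm{x}$, the bound on its second derivative, and the resulting
tail estimate are taken from the work of Pinelis~\cite{Pinelis} on vector-valued
martingales. Van Neerven and Veraar~\cite{NV} extended his argument to recursions with
predictable contractions. Dimension-free tail bounds for continuous martingales appear
in Kallenberg and Sztencel~\cite{KS}. We also use the standard exponential rescaling
that removes the contraction rate, as in~\cite{JLC,LMYC}. None of these devices is new.

\subsection{Contributions}

\begin{enumerate}
\item We observe that the inequality $\sinh r\le r\cosh r$, which controls the It\^o
correction of $\cosh\norm{x}$, also absorbs the additive defect of a generic filter. It
does so with exactly the weight that the defect has in the mean square bound. Hence a
single estimate, Lemma~\ref{lem:main}, handles the Gaussian initial error, the transient
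period, and the contractive period, and it yields both conclusions of
Theorem~\ref{thm:cont}. Neither higher moments nor spherical averages are needed. The
whole proof is in Appendices~\ref{app:lemma} and~\ref{app:cont}.
\item The Gaussian case of that lemma gives Theorem~\ref{thm:disc}, the discrete-time
result under the corresponding boundedness and contractivity assumptions.
\item The linear models of Section~\ref{sec:examples} show that the concentration
inequalities of~\cite{KBMS} need correction, and that the coefficient of $\delta$ in
$\beta_*$ is optimal.
\end{enumerate}

\section{Non-Linear Systems and Filtering}

This section fixes the setting, which is that of~\cite{KBMS}.

\subsection{Logarithmic Lipschitz Constants}

Vectors carry the Euclidean norm and matrices the spectral norm. Let
$g\colon\R^d\to\R^d$ be continuously differentiable and Lipschitz, with Jacobian $J_g$.
We write $\norm{J_g}=\sup_x\norm{J_g(x)}$ and
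\begin{equation*}
  N(g)=\inf_{x\in\R^d,\ \norm{z}=1}\ip{z}{J_g(x)z},\qquad
  M(g)=\sup_{x\in\R^d,\ \norm{z}=1}\ip{z}{J_g(x)z}.
\end{equation*}
Integration along a segment gives
\begin{equation}\label{eq:onesided}
  \ip{x-\tilde x}{g(x)-g(\tilde x)}\le M(g)\norm{x-\tilde x}^2.
\end{equation}

\subsection{System Description}

The state $X_t\in\R^d$ and the measurements $Y_t$ satisfy
\begin{equation}\label{eq:model}
  \dd X_t=f(X_t)\dd t+Q^{1/2}\dd W_t,\qquad
  \dd Y_t=HX_t\dd t+R^{1/2}\dd V_t.
\end{equation}
Here $f$ is continuously differentiable and Lipschitz, and $Q$ and $R$ are
positive-definite. The standard Brownian motions $W$ and $V$ and the initial state
$X_0\sim\gauss(\mu_0,\Sigma_0)$ are independent. Together they generate a filtration
$(\G_t)$. We set $S=H^\T R^{-1}H$.

\subsection{A Class of Generic Filters}

A \emph{generic filter} is a continuous adapted solution of
\begin{equation}\label{eq:filter}
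  \dd\Xh_t=\Lin_{\Xh_t,P_t}(f)\dd t+P_tH^\T R^{-1}\big(\dd Y_t-H\Xh_t\dd t\big)
\end{equation}
with a deterministic initial value $\hat x_0$. The matrices $P_t$ are progressively
measurable with respect to the measurements. They are symmetric and
positive-semidefinite, as is implicit in~\cite{KBMS}. The functional
$g\mapsto\Lin_{x,P}(g)\in\R^d$ is linear, and $\Lin_{x,P}(g)=g(x)$ for affine $g$. The
following is~\cite[Assumption~2.1]{KBMS}, with the continuous dependence of its constant
written out.

\begin{assumption}\label{ass:cont}
There is a continuous function $C\ge0$ on $\{(n,m)\in\R^2:n\le m\}$ such that
\begin{equation*}
  \ip{x-\tilde x}{g(x)-\Lin_{\tilde x,P}(g)}
  \le M(g)\norm{x-\tilde x}^2+C\big(N(g),M(g)\big)\tr(P)
\end{equation*}
for all continuously differentiable Lipschitz $g$, all $x,\tilde x\in\R^d$, and all
positive-semidefinite $P$.
\end{assumption}

The extended Kalman--Bucy filter (EKF) uses $\Lin_{x,P}(g)=g(x)$, so that $C=0$
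by~\eqref{eq:onesided}. One can take $C(n,m)=m-n$ for Gaussian assumed density filters,
and for sigma-point rules that have non-negative weights and are exact up to degree
two~\cite[Appendix~A]{KBMS}. Our proofs do not use the latter fact.

\section{Stability of Kalman--Bucy Filters}\label{sec:cont}

Put $g_t(x)=f(x)-P_tSx$. Since the functional is linear and reproduces affine maps,
subtracting~\eqref{eq:filter} from~\eqref{eq:model} shows that the error $E_t=X_t-\Xh_t$
obeys
\begin{equation}\label{eq:error}
  \dd E_t=\big[g_t(X_t)-\Lin_{\Xh_t,P_t}(g_t)\big]\dd t
  +Q^{1/2}\dd W_t-P_tH^\T R^{-1/2}\dd V_t.
\end{equation}
Its initial mean square is $m_0=\norm{\mu_0-\hat x_0}^2+\tr(\Sigma_0)$. The following
theorem is proved in Appendix~\ref{app:cont}.

\begin{theorem}\label{thm:cont}
Let the filter~\eqref{eq:filter} for the model~\eqref{eq:model} satisfy
Assumption~\ref{ass:cont}. Let $\lambda_P,\lambda>0$ and $T\ge0$ be constants such that,
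almost surely,
\begin{equation*}
  \tr(P_t)\le\lambda_P\ \text{ for } t\ge0
  \qquad\text{and}\qquad
  M(g_t)\le-\lambda\ \text{ for } t\ge T.
\end{equation*}
Then there are constants $C_T\ge0$ and $C_\lambda\ge0$, the latter a continuous function
of $\lambda$, $N(f)$, $\tr(S)$, and $\lambda_P$, for which the following holds with
\begin{equation*}
  u=\tr(Q)+2C_\lambda\lambda_P+\tr(S)\lambda_P^2
  \qquad\text{and}\qquad
  v_t=C_T\e^{-2\lambda(t-T)}+\frac{u}{2\lambda}.
\end{equation*}
For every $t\ge T$ the error satisfies the \textbf{exponential concentration inequality}
\begin{equation}\label{eq:conc}
  \Prob\big[\norm{E_t}^2\ge v_t\,\beta_*(\delta)\big]\le\e^{-\delta}
  \qquad\text{for all }\delta>0
\end{equation}
and the \textbf{mean square bound}
\begin{equation}\label{eq:ms}
  \E\norm{E_t}^2\le\e^{-2\lambda(t-T)}\,\E\norm{E_T}^2+\frac{u}{2\lambda},
\end{equation}
where $\E\norm{E_T}^2\le C_T$. In particular, for all $\delta\ge0.056$,
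\begin{equation}\label{eq:orig}
  \Prob\big[\norm{E_t}^2\ge v_t\,\beta(\delta)\big]\le\e^{-\delta}.
\end{equation}
\end{theorem}

We next compare this statement with~\cite[Theorem~3.1]{KBMS}.

\paragraph{The constants.}
Both are given explicitly in~\eqref{eq:constants}. For the EKF, $C_\lambda=0$. If
$C(n,m)=m-n$, then $C_\lambda=-\lambda-N(f)+\tr(S)\lambda_P$. These are the values found
in~\cite{KBMS}. If $T=0$, then $C_T=m_0$, so $v_t$ is precisely the right-hand side
of~\eqref{eq:ms}.

\paragraph{The range of $\delta$.}
The theorem in~\cite{KBMS} consists of~\eqref{eq:ms} together with~\eqref{eq:orig} for
all $\delta>0$, and it lets $C_\lambda$ depend on $\lambda$, $M(f)$, $N(f)$, $\tr(S)$,
and $\lambda_P$. Proposition~\ref{prop:fixed} refutes~\eqref{eq:orig} with such a
constant for each $\delta\le0.05$. We do not decide it for $0.05<\delta<0.056$,
where~\eqref{eq:conc} applies and $\beta_*(\delta)<1.07\,\beta(\delta)$.

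\paragraph{Unrestricted constants.}
If no condition is placed on what the constants depend on, the answer is complete. Given
$0<\delta_0<0.056$, set $K=\beta(0.056)/\beta(\delta_0)$. Then $\beta_*\le K\beta$ on
$[\delta_0,\infty)$, because both multipliers are increasing. Thus~\eqref{eq:orig} holds
for all $\delta\ge\delta_0$ with the constants $KC_T$ and
$C_\lambda+(K-1)u/(2\lambda_P)$. Proposition~\ref{prop:all} shows that in general no
constants serve all $\delta>0$ at once.

\section{Discrete-Time Models and Filters}

\subsection{A Class of Discrete-Time Filters}

With $f$, $H$, $Q$, $R$, and $X_0$ as before, consider
\begin{equation}\label{eq:dmodel}
  X_k=f(X_{k-1})+Q^{1/2}W_k,\qquad Y_k=HX_k+R^{1/2}V_k,
\end{equation}
where the standard Gaussian vectors $W_k$ and $V_k$ are independent of each other and of
$X_0$. A generic filter starts from a deterministic $\hat x_0$ and computes
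\begin{equation}\label{eq:dfilter}
  \Xh_k=(I-K_kH)\Lin_{\Xh_{k-1},P_{k-1}}(f)+K_kY_k,\qquad
  K_k=P_{k\mid k-1}H^\T\big(HP_{k\mid k-1}H^\T+R\big)^{-1}.
\end{equation}
The positive-definite matrices $P_{k-1}$ and $P_{k\mid k-1}$ are functions of
$Y_1,\dots,Y_{k-1}$. Of~\cite[Assumption~4.1]{KBMS} we need only the case $g=f$.

\begin{assumption}\label{ass:disc}
There is $C_f\ge0$ such that, for all $x,\tilde x\in\R^d$ and all positive-definite $P$,
\begin{equation*}
  \norm{f(x)-\Lin_{\tilde x,P}(f)}^2\le\norm{J_f}^2\norm{x-\tilde x}^2+C_f\tr(P).
\end{equation*}
\end{assumption}

\subsection{Stability of Discrete-Time Filters}

The error $E_k=X_k-\Xh_k$ satisfies
\begin{equation}\label{eq:derror}
\begin{split}
  E_k&=D_k+(I-K_kH)Q^{1/2}W_k-K_kR^{1/2}V_k,\\
  D_k&=(I-K_kH)\big[f(X_{k-1})-\Lin_{\Xh_{k-1},P_{k-1}}(f)\big].
\end{split}
\end{equation}
The following theorem is proved in Appendix~\ref{app:disc}.

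\begin{theorem}\label{thm:disc}
Let the filter~\eqref{eq:dfilter} for the model~\eqref{eq:dmodel} satisfy
Assumption~\ref{ass:disc}. Let $\lambda_P^u,\lambda_d>0$, $\kappa\ge0$, and
$0\le\lambda_{df}<1$ be constants such that, almost surely for all $k\ge1$,
\begin{equation*}
  \tr(P_{k-1})\le\lambda_P^u,\quad \norm{K_k}\le\kappa,\quad
  \norm{I-K_kH}\le\lambda_d,\quad \norm{J_f}\norm{I-K_kH}\le\lambda_{df}.
\end{equation*}
Set $u_d=\lambda_d^2\tr(Q)+\kappa^2\tr(R)$, $\eta=\lambda_d(C_f\lambda_P^u)^{1/2}$, and
\begin{equation*}
  v_k=\lambda_{df}^{2k}\,m_0+\frac{u_d+\eta^2}{1-\lambda_{df}^2}.
\end{equation*}
Then, for all $k\ge0$ and $\delta>0$,
\begin{equation*}
  \Prob\big[\norm{E_k}^2\ge v_k\,\beta_*(\delta)\big]\le\e^{-\delta}
  \qquad\text{and}\qquad \E\norm{E_k}^2\le v_k.
\end{equation*}
In particular, for all $\delta\ge0.004$,
\begin{equation}\label{eq:dorig}
  \Prob\bigg[\norm{E_k}^2\ge4\beta(\delta)\bigg(\lambda_{df}^k
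  \Big[\norm{\mu_0-\hat x_0}+\tr(\Sigma_0)^{1/2}\Big]
  +\frac{\sqrt{u_d}+\eta}{1-\lambda_{df}}\bigg)^{2}\bigg]\le\e^{-\delta}.
\end{equation}
\end{theorem}

Under the hypothesis $\tr(P_{k\mid k-1})\le\lambda_P^p$ of~\cite[Theorem~4.2]{KBMS}, the
choice $\kappa=\lambda_P^p\norm{H}\norm{R^{-1}}$ is always admissible. Our mean square
bound is the one stated there. The concentration inequality stated there
is~\eqref{eq:dorig} for all $\delta>0$ and with $\norm{\Sigma_0}$ in place of
$\tr(\Sigma_0)$. Section~\ref{sec:dexample} shows that this version fails.

\section{Example Models}\label{sec:examples}

The concentration inequalities of~\cite{KBMS} rest on its Theorem~C.1. That result claims
$\Prob[X\ge\alpha\beta(\delta)]\le\e^{-\delta}$ whenever $X\ge0$ and
$\E X^n\le n^n\alpha^n$ for all $n\ge2$. The constant $X=\alpha$ contradicts it if
$\beta(\delta)\le1$. This section shows that the filtering statements themselves are
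affected. Every example uses $\Lin_{x,P}(g)=g(x)$, $\hat x_0=\mu_0$, and $R=I$.

\subsection{The Linear Kalman--Bucy Filter}

Take $f(x)=-x$, $H=\Sigma_0=I$, $Q=3I$, and $P_t=I$. This $P_t$ solves the Riccati
equation $\partial_tP_t=-2P_t+3I-P_t^2$, so the filter is the optimal one. The hypotheses
of Theorem~\ref{thm:cont} hold with $T=0$, $\lambda=2$, and $\lambda_P=d$.

\begin{proposition}\label{prop:all}
In this model let $d\ge5$ and $t\ge0$. Whatever the values of $C_T$ and $C_\lambda$,
inequality~\eqref{eq:orig} fails for all sufficiently small $\delta>0$.
\end{proposition}

\begin{proof}
Here $\dd E_t=-2E_t\dd t+\sqrt3\dd W_t-\dd V_t$, so $E_t\sim\gauss(0,I)$ for all $t$. This
law has a bounded density. Hence, as $\delta\to0$,
\begin{equation*}
  \Prob\big[\norm{E_t}^2<v_t\beta(\delta)\big]=O\big(\beta(\delta)^{d/2}\big)
  =O(\delta^{d/4})=o(\delta).
\end{equation*}
Inequality~\eqref{eq:orig} requires this probability to be at least
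$1-\e^{-\delta}\sim\delta$.
\end{proof}

\subsection{Contractive Dynamics Without Measurements}

Take $f(x)=-x$, $H=0$, $P_t=I$, $Q=2qI$, and $\Sigma_0=qI$ with $q>0$. The hypotheses of
Theorem~\ref{thm:cont} hold with $T=0$, $\lambda=1$, and $\lambda_P=d$, and
$E_t\sim\gauss(0,qI)$ for all $t$.

\begin{proposition}\label{prop:fixed}
Let $0<\delta\le0.05$. Suppose that $C_\lambda$ depends only on $\lambda$, $M(f)$,
$N(f)$, $\tr(S)$, and $\lambda_P$, while $C_T$ may depend arbitrarily on the model.
Then~\eqref{eq:orig} fails in this model for some $d$, $q$, and $t$.
\end{proposition}

\begin{proof}
We have $v_t=C_T\e^{-2t}+qd+C_\lambda d$, where $C_\lambda$ does not depend on $q$.
Suppose that~\eqref{eq:orig} always holds. Letting $t\to\infty$ and then $q\to\infty$
gives
\begin{equation*}
  \Prob\big[\chi_d^2\ge d\,\beta(\delta)\big]\le\e^{-\delta}\qquad\text{for all }d,
\end{equation*}
where $\chi_d^2$ is chi-squared with $d$ degrees of freedom. But
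$\beta(\delta)\le\beta(0.05)<0.996$, so the left-hand side tends to one as $d\to\infty$
by the law of large numbers.
\end{proof}

For $d=1$ the same limit shows that any multiplier $\tilde\beta$ that is valid
in~\eqref{eq:conc} satisfies $\Prob[\chi_1^2\ge\tilde\beta(\delta)]\le\e^{-\delta}$.
Therefore $\liminf_{\delta\to\infty}\tilde\beta(\delta)/\delta\ge2$, and $\beta_*$
attains this rate.

\subsection{A Discrete-Time Model}\label{sec:dexample}

Take $f(x)=x/2$, $H=0$, $Q=I/d$, and $\Sigma_0=P_k=P_{k\mid k-1}=I$. Then $\lambda_d=1$,
$\lambda_{df}=1/2$, and $\kappa=0$. The constant $C_f$ of Assumption~\ref{ass:disc},
which is the one used in~\cite{KBMS}, is zero. With $\norm{\Sigma_0}$ in place of
$\tr(\Sigma_0)$, the threshold in~\eqref{eq:dorig} at $k=1$ would be $25\beta(\delta)$ in
every dimension. Since $E_1\sim\gauss(0,(1/4+1/d)I)$, for any fixed $\delta$ this
threshold is exceeded with probability tending to one as $d\to\infty$.

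\section{Conclusions and Discussion}

Under the boundedness and contractivity hypotheses of~\cite{KBMS}, the parameter $v$ in
the bound $\E\cosh(\theta\norm{E_t})\le\e^{\theta^2v/2}$ propagates by the same linear
rule as the mean square bound. This is why one computation proves both parts of the
stability theorem, in continuous and in discrete time. The argument does not relax those
hypotheses. Since it sees the noise only through a trace, its tail bound is sharp in rate
in one dimension but conservative for isotropic noise in high dimensions.

\appendix

\section{A Supermartingale Inequality}\label{app:lemma}

For a random vector $\xi$ and a number $v\ge0$, write $\xi\preceq v$ if
\begin{equation*}
  \E\cosh(\theta\norm{\xi})\le\e^{\theta^2v/2}\qquad\text{for all }\theta\ge0.
\end{equation*}
Comparison of power series gives, for $r\ge0$,
\begin{equation}\label{eq:elem}
  \sinh r\le r\cosh r\qquad\text{and}\qquad 1+r^2/2\le\cosh r\le\e^{r^2/2}.
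\end{equation}

\begin{lemma}\label{lem:main}
Let $\dd Z_s=b_s\dd s+\sigma_s\dd B_s$, $s\in[t_0,t_1]$, be an It\^o process in $\R^d$
with respect to a filtration $(\G_s)$. Suppose that, for constants $\gamma\in\R$ and
$c,q\ge0$,
\begin{equation*}
  \ip{Z_s}{b_s}\le\gamma\norm{Z_s}^2+c\qquad\text{and}\qquad
  \tr(\sigma_s\sigma_s^\T)\le q.
\end{equation*}
Put $a=\e^{\gamma(t_1-t_0)}$ and $w=(2c+q)\int_0^{t_1-t_0}\e^{2\gamma s}\dd s$. Then, for
all $\theta\ge0$,
\begin{equation}\label{eq:key}
  \E\big[\cosh(\theta\norm{Z_{t_1}})\mid\G_{t_0}\big]
  \le\cosh(\theta a\norm{Z_{t_0}})\,\e^{\theta^2w/2}.
\end{equation}
Consequently,
\begin{itemize}
\item[(i)] $Z_{t_0}\preceq v$ implies $Z_{t_1}\preceq a^2v+w$;
\item[(ii)] $\E\norm{Z_{t_1}}^2\le a^2\,\E\norm{Z_{t_0}}^2+w$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Phi(x)=\cosh\norm{x}$ is smooth, being a power series in $\norm{x}^2$. Its
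gradient is $\psi(x)x$, where $\psi(x)=\sinh\norm{x}/\norm{x}$ and $\psi(0)=1$. Its
Hessian has eigenvalue $\Phi(x)$ along $x$ and eigenvalue $\psi(x)$ on $x^\perp$.
By~\eqref{eq:elem}, $0<\psi\le\Phi$.

Let $\theta_s=\theta\e^{\gamma(t_1-s)}$ and $U_s=\theta_sZ_s$, so that
$\dd U_s=\theta_s(b_s-\gamma Z_s)\dd s+\theta_s\sigma_s\dd B_s$. By It\^o's formula, the
drift of $\Phi(U_s)$ is
\begin{equation*}
  \theta_s^2\,\psi(U_s)\ip{Z_s}{b_s-\gamma Z_s}
  +\tfrac12\theta_s^2\tr\big[\sigma_s^\T\nabla^2\Phi(U_s)\sigma_s\big]
  \le\theta_s^2\,(c+q/2)\,\Phi(U_s).
\end{equation*}
Thus the positive process
\begin{equation*}
  G_s=\Phi(U_s)\exp\bigg(-(c+q/2)\int_{t_0}^s\theta_\tau^2\dd\tau\bigg)
\end{equation*}
is at most $G_{t_0}$ plus a local martingale started at zero. Localization and the
conditional Fatou lemma give $\E[G_{t_1}\mid\G_{t_0}]\le G_{t_0}$, which
is~\eqref{eq:key}.

Taking expectations in~\eqref{eq:key} proves (i). For (ii), combine~\eqref{eq:key}
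with~\eqref{eq:elem}:
\begin{equation*}
  1+\tfrac12\theta^2\,\E\big[\norm{Z_{t_1}}^2\mid\G_{t_0}\big]
  \le\exp\big(\tfrac12\theta^2[a^2\norm{Z_{t_0}}^2+w]\big).
\end{equation*}
Subtract one, divide by $\theta^2/2$, let $\theta\to0$ along a sequence, and take
expectations.
\end{proof}

Applying~\eqref{eq:key} to $Z_s=z+\Gamma^{1/2}B_s$ on $[0,1]$, with $\gamma=c=0$, shows
that $\xi\sim\gauss(z,\Gamma)$ satisfies
\begin{equation}\label{eq:gauss}
  \E\cosh(\theta\norm{\xi})\le\cosh(\theta\norm{z})\,\e^{\theta^2\tr(\Gamma)/2},
  \qquad\text{and hence}\qquad \xi\preceq\norm{z}^2+\tr(\Gamma).
\end{equation}

\begin{lemma}\label{lem:tail}
If $\xi\preceq v$ with $v>0$, then $\E\norm{\xi}^2\le v$ and
$\Prob[\norm{\xi}^2\ge v\beta_*(\delta)]\le\e^{-\delta}$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Letting $\theta\to0$ as above gives $\E\norm{\xi}^2\le v$, so
$\Prob[\norm{\xi}^2\ge v\e^\delta]\le\e^{-\delta}$ by Markov's inequality. Markov's
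inequality with $\theta=r/v$ also gives
\begin{equation*}
  \Prob[\norm{\xi}\ge r]\le\frac{\e^{\theta^2v/2}}{\cosh(\theta r)}\le2\e^{-r^2/(2v)},
\end{equation*}
and the right-hand side equals $\e^{-\delta}$ for $r^2=v(2\delta+\log4)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

\begin{proof}
We first check that~\eqref{eq:error} satisfies the hypotheses of Lemma~\ref{lem:main}.
Because $\norm{P_t}\le\lambda_P$, the trace of its noise covariance is
\begin{equation*}
  \tr(Q)+\tr(P_tSP_t)\le q:=\tr(Q)+\tr(S)\lambda_P^2.
\end{equation*}
Because $\norm{P_tS}\le\lambda_P\tr(S)$, we have at all times
\begin{equation*}
  n_0:=N(f)-\lambda_P\tr(S)\le N(g_t)\le M(g_t)\le M(f)+\lambda_P\tr(S)=:\rho.
\end{equation*}
In particular, $n_0\le-\lambda$. For $\gamma\ge n_0$ let
$\bar C(\gamma)=\max\{C(n,m):n_0\le n\le m\le\gamma\}$. This is continuous in
$(n_0,\gamma)$, since $C$ is uniformly continuous on compact sets. Whenever
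$M(g_t)\le\gamma$, Assumption~\ref{ass:cont} gives
\begin{equation*}
  \ip{E_t}{g_t(X_t)-\Lin_{\Xh_t,P_t}(g_t)}\le\gamma\norm{E_t}^2+\bar C(\gamma)\lambda_P.
\end{equation*}
So Lemma~\ref{lem:main} applies with $c=\bar C(\gamma)\lambda_P$, where $\gamma=\rho$ on
$[0,T]$ and $\gamma=-\lambda$ on $[T,t]$. Define
\begin{equation}\label{eq:constants}
  C_\lambda=\bar C(-\lambda),\qquad
  C_T=\e^{2\rho T}m_0+\big(2\bar C(\rho)\lambda_P+q\big)\int_0^T\e^{2\rho s}\dd s.
\end{equation}

On $[T,t]$ we have $a^2=\e^{-2\lambda(t-T)}$ and $w\le u/(2\lambda)$, so part (ii) of the
lemma gives~\eqref{eq:ms}. By~\eqref{eq:gauss} and two uses of part (i),
\begin{equation*}
  E_0\preceq m_0,\qquad E_T\preceq C_T,\qquad E_t\preceq v_t.
\end{equation*}
Lemma~\ref{lem:tail} now gives~\eqref{eq:conc} and $\E\norm{E_T}^2\le C_T$.

It remains to compare the multipliers. On $(0,1]$ the function $\beta(\delta)-\e^\delta$
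is increasing, because $\beta'>\e$. Moreover, $\beta(0.056)>1.06>\e^{0.056}$. For
$\delta\ge1$ we have $\beta(\delta)>\e+\e\delta>\log4+2\delta$. Hence $\beta_*<\beta$ on
$[0.056,\infty)$, and~\eqref{eq:orig} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}

\begin{proof}
Let $\G_{k-1}$ be generated by $X_0$ and the noises up to time $k-1$.
By~\eqref{eq:derror}, the conditional law of $E_k$ given $\G_{k-1}$ is Gaussian. Its
covariance has trace at most $u_d$, and by Assumption~\ref{ass:disc} its mean $D_k$
satisfies
\begin{equation*}
  \norm{D_k}^2\le\lambda_{df}^2\norm{E_{k-1}}^2+\eta^2.
\end{equation*}
The first inequality in~\eqref{eq:elem} says that $\log\cosh\sqrt{x}$ has derivative at
most $1/2$. Hence $\cosh\sqrt{x+y}\le\e^{y/2}\cosh\sqrt x$ for $x,y\ge0$. Together
with~\eqref{eq:gauss} this yields
\begin{equation*}
  \E\big[\cosh(\theta\norm{E_k})\mid\G_{k-1}\big]
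  \le\cosh(\theta\norm{D_k})\,\e^{\theta^2u_d/2}
  \le\cosh(\theta\lambda_{df}\norm{E_{k-1}})\,\e^{\theta^2(u_d+\eta^2)/2}.
\end{equation*}
We have $E_0\preceq m_0\le v_0$ and $v_k=\lambda_{df}^2v_{k-1}+u_d+\eta^2$. Induction
therefore gives $E_k\preceq v_k$, and Lemma~\ref{lem:tail} proves the first two claims.

For~\eqref{eq:dorig}, note that the expression squared there is at least $\sqrt{v_k}$, by
subadditivity of the square root and $(1-\lambda_{df}^2)^{1/2}\ge1-\lambda_{df}$. Finally,
$4\beta(0.004)>1.01>\e^{0.004}$, so the comparison at the end of Appendix~\ref{app:cont}
shows that $\beta_*<4\beta$ on $[0.004,\infty)$.
\end{proof}

\end{document}
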